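\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\clT}{\mathcal{T}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\BBP}{\mathbb{P}}
\newcommand{\BCT}{{\sf BCT}}
\newcommand{\Xn}{X_{-D+1}^n}

\title{Posterior Consistency for Bayesian Context Trees:\\
A Proof with One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Kontoyiannis' theorem that the Bayesian Context
Trees (BCT) posterior is almost surely consistent, over both models and
parameters. Consistency is deduced from the pointwise redundancy bound by
means of one nonnegative supermartingale, which eliminates models that are
too small and models that are too large in the same way. The redundancy
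bound is proved from scratch, with its usual constants. The argument needs
no law of the iterated logarithm, Stirling approximation or entropy
expansion, and it also gives the known rate of convergence. For chains with
forbidden transitions the original statement needs a correction. A
necessary and sufficient condition for consistency is given, and the limit
of the posterior is identified when it fails.
\end{abstract}

\section{Introduction}

Suppose a discrete time series is produced by a Markov chain whose memory
length varies with the symbols most recently seen. The structure of such a
chain is described by a context tree~\cite{rissanen}. The Bayesian Context
Trees (\BCT) framework~\cite{bct}, which grew out of context-tree
weighting~\cite{ctw}, puts a prior on trees and their transition
probabilities under which exact inference is feasible.

Its frequentist justification is developed by Kontoyiannis~\cite{K}. The
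main asymptotic result there, \cite[Theorems~3.5--3.7]{K}, says that with
probability one the posterior concentrates on the true tree and the true
parameters. A second proof for the tree, with a rate but only for strictly
positive transition probabilities, is given by Papageorgiou and
Kontoyiannis~\cite{PK}. Both proofs use two-sided estimates, quoted from the
literature, to replace marginal likelihoods by penalised maximum
likelihoods. They then exclude small trees by comparing entropies, exclude
large trees by the law of the iterated logarithm for Markov chains, and
assemble these local comparisons by recursions over the tree.

The purpose of this paper is to show that these steps can be avoided. The
proof rests on two observations about the likelihood ratio $L_n(\theta)$
between a candidate parameter $\theta$ and the truth. First, if $L_n$ is
raised to a power $1-\epsilon$, then its prior average is controlled, for
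all $n$ at once, by a single supermartingale. Second, the redundancy bound
says that $\max_\theta L_n(\theta)$ exceeds the prior average of $L_n$ by at
most a polynomial factor. So the missing power $\epsilon$ can be restored at
a cost of only $n^{O(\epsilon)}$.

The proof also shows exactly when the theorem is true. The hypotheses
of~\cite{K} admit chains for which the true tree and a larger one have the
same marginal likelihood at all times, and for these the posterior does not
concentrate on the true tree. We establish concentration in every case in
which it holds, and compute the limit in the others. The redundancy bound
and the consistency of prediction, \cite[Theorems~3.1 and~3.4]{K}, are
obtained along the way. The converse bounds and the asymptotic normality
result of~\cite{K} are not revisited.

Section~\ref{s:prelim} fixes notation, Section~\ref{s:main} states the
results and discusses earlier work, and Section~\ref{s:proofs} gives the
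proofs.

\section{Preliminaries: Bayesian Context Trees}
\label{s:prelim}

\subsection{Variable-memory Markov chains}

Fix an alphabet $A$ of size $m\geq2$ and a depth $D\geq0$. A {\em context}
is a string of at most $D$ symbols, written with the most recent symbol
first. The children of $s$ are the strings $sj$, $j\in A$, and $v$ is
{\em below} $s$ if $v$ equals $s$ or descends from it. A {\em model} is a
tree of contexts in which every internal node has all $m$ children. We
identify a model $T$ with its set of leaves, and write $\clT(D)$ for the
finite set of all models.

A parameter $\theta$ for $T$ assigns a probability vector $\theta_s$ on $A$
to each $s\in T$, and we put $\theta_v:=\theta_s$ for all $v$ below $s$.
Given the past, $X_{n+1}$ has law $\theta_{Z_n}$, where
$Z_n:=(X_n,\ldots,X_{n-D+1})\in A^D$ is the current {\em state}. The initial
state $Z_0$ is fixed and arbitrary.

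For a sample $x=x_{-D+1}^n$, let $a_s(j)$ count the times $1\leq i\leq n$
at which $x_i=j$ and the preceding state is below $s$, and let
$M_s=\sum_ja_s(j)$. With the shorthand $q^a:=\prod_jq(j)^{a(j)}$, where
$0^0=1$, the likelihood is $P(x|\theta,T)=\prod_{s\in T}\theta_s^{a_s}$.

\subsection{Prior structure and marginal likelihood}

For an arbitrary $\beta\in(0,1)$, the prior on models is
\[
\pi_D(T)=(1-\beta)^{(|T|-1)/(m-1)}\,\beta^{|T\setminus A^D|}.
\]
The proofs use only that it is positive. Under the parameter prior
$\pi(d\theta|T)$, the vectors $\theta_s$, $s\in T$, are independent with law
Dir$(1/2,\ldots,1/2)$. Writing $(y)_k=y(y+1)\cdots(y+k-1)$, the Dirichlet
integral gives
\begin{equation}
P(x|T):=\int P(x|\theta,T)\,\pi(d\theta|T)=\prod_{s\in T}P_e(a_s),
\qquad
P_e(a):=\frac{\prod_j(1/2)_{a(j)}}{(m/2)_M},
\label{eq:Pe}
\end{equation}
where $M=\sum_ja(j)$. The prior predictive likelihood is
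$P_D^*(x)=\sum_T\pi_D(T)P(x|T)$, and the model posterior is
$\pi(T|x)=\pi_D(T)P(x|T)/P_D^*(x)$. Given $x$ and $T$, each $\theta_s$ is
Dirichlet with parameters $a_s(j)+1/2$, $j\in A$.

\subsection{Assumptions and standard facts}
\label{s:assume}

In all asymptotic statements, $\{X_n\}$ is a chain with model
$T^*\in\clT(D)$ and parameter $\theta^*$, and we assume the following.
\begin{itemize}
\item The chain $\{Z_n\}$ has a unique stationary distribution $\mu$. Let
$R\subset A^D$ be its support, and call a context {\em live} if some state
in $R$ is below it.
\item Every leaf of $T^*$ is live.
\item $T^*$ is {\em minimal}: whenever all $m$ children of a node are leaves
of $T^*$, their parameters are not all equal.
\end{itemize}
These are the assumptions of~\cite[Sections~3.2 and~3.3]{K}, without
aperiodicity. Entries of $\theta^*$ may vanish, and $R$ may be a strict
subset of $A^D$.

Two textbook limit theorems are used. The first is the strong law for finite
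Markov chains~\cite{norris}: almost surely (a.s.), $Z_n\in R$ for all large
$n$, and
\begin{equation}
M_u/n\to\mu(u),\qquad a_u(j)/n\to\mu(u)\theta_u^*(j),
\qquad u\in A^D,\ j\in A.
\label{eq:lln}
\end{equation}
Summing over states, $M_s\to\infty$ and $a_s/M_s\to\theta_s^*$ a.s., for
every live $s$ below a leaf of $T^*$. The second is that a nonnegative
supermartingale with finite initial mean is a.s.\ bounded~\cite{williams}.

\section{Main Results: Bounds and Asymptotics}
\label{s:main}

\subsection{The prior predictive likelihood}

We begin with the redundancy bound, \cite[Theorem~3.1]{K}. It is the only
estimate on $P_e$ that the consistency proof needs.

\begin{theorem}
\label{thm:red}
For every model $T$, parameter $\theta$, and sample $x=x_{-D+1}^n$ with
$n\geq1$,
\begin{equation}
P(x|\theta,T)\leq m^{|T|}\,n^{|T|(m-1)/2}\,P(x|T).
\label{eq:red}
\end{equation}
If $n\geq e|T|$, then $n$ may be replaced by $n/|T|$, so that
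\[
\log P_D^*(x)\geq\log P(x|\theta,T)-\frac{|T|(m-1)}{2}\log\frac{n}{|T|}
-|T|\log m+\log\pi_D(T).
\]
\end{theorem}

\subsection{The posterior: Asymptotic consistency}

Say that $T$ {\em refines} $T^*$ if each leaf of $T$ is below a leaf of
$T^*$, and define
\[
d(T):=
\begin{cases}
\frac{m-1}{2}\times\#\{\text{live leaves of }T\},&
\text{if $T$ refines $T^*$},\\
\infty,&\text{otherwise}.
\end{cases}
\]
A refinement has at least one live leaf below each leaf of $T^*$. Hence
$d(T)\geq d(T^*)=|T^*|(m-1)/2$ for all $T$. Let
$\clE:=\{T:d(T)=d(T^*)\}$. The next theorem is the core of the paper. Here
and below, the constants in $O(\cdot)$ may depend on the realisation.

\begin{theorem}
\label{thm:rate}
If $T\notin\clE$ and $0<\delta<d(T)-d(T^*)$, then
\[
\pi(T|\Xn)=O(n^{-\delta}),\qquad\text{a.s.}
\]
In particular, $\pi(\clE|\Xn)\to1$ a.s.
\end{theorem}

The class $\clE$ consists of $T^*$ alone exactly when the following
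branching condition holds:
\begin{equation}
\text{Every leaf of $T^*$ at depth less than $D$ has at least two live
children.}
\tag{B}
\end{equation}
This is automatic if $R=A^D$, for instance if all entries of $\theta^*$ are
positive. We obtain the conclusions of~\cite[Theorems~3.5--3.7]{K}, together
with the rate of~\cite[Theorem~4.2]{PK}.

\begin{theorem}
\label{thm:cons}
Under {\rm(B)}, for any $\beta$ and any initial state, the following hold
a.s.
\begin{itemize}
\item[$(i)$] $\pi(T^*|\Xn)\to1$. The error is $O(n^{-\delta})$ for every
$\delta<(m-1)/2$, and for every $\delta<(m-1)^2/2$ if $R=A^D$.
\item[$(ii)$] For all large $n$, $T^*$ is the unique maximum a posteriori
(MAP) model.
\item[$(iii)$] The joint posterior of $(\theta,T)$ converges weakly to the
unit mass at $(\theta^*,T^*)$.
\end{itemize}
\end{theorem}

\subsection{Necessity of the branching condition}

Condition (B) does not appear in~\cite{K}, but it cannot be omitted. Take
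$A=\{0,1\}$, $D=2$, $Z_0=00$, and
\[
T^*=\{0,1\},\qquad\theta_0^*=(1/2,1/2),\qquad\theta_1^*=(1,0).
\]
The model is minimal, its leaves are live, and $\{Z_n\}$ is irreducible and
aperiodic on $\{00,01,10\}$, so the hypotheses of~\cite{K} are met. Since
$11$ never occurs, the model $T'=\{0,10,11\}$ has the same marginal
likelihood as $T^*$. Hence, for every $n$,
\[
\frac{\pi(T'|\Xn)}{\pi(T^*|\Xn)}=\frac{\pi_D(T')}{\pi_D(T^*)}
=\frac{1-\beta}{\beta}.
\]
Thus $\pi(T^*|\Xn)\leq\beta$, and if $\beta\leq1/2$ then $T^*$ is never the
unique MAP model. This is the situation set aside at the start of Case~2 in
the proof of~\cite[Theorem~3.5]{K}.

The general picture is similar. A context $s$ that is not live is visited
only finitely often, so its count vector $a_s$ has a final value $b_s$. For
$T\in\clE$ let
\[
w(T):=\pi_D(T)\prod_{s\in T,\ s\text{ not live}}
\frac{P_e(b_s)}{(\theta_s^*)^{b_s}}.
\]
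This is a.s.\ positive and finite, as transitions of probability zero do not
occur.

\begin{theorem}
\label{thm:limit}
For every $T\in\clE$,
\[
\pi(T|\Xn)\to\frac{w(T)}{\sum_{T'\in\clE}w(T')},\qquad\text{a.s.}
\]
If {\rm(B)} fails, then conclusions $(i)$ and $(iii)$ of
Theorem~\ref{thm:cons} fail a.s., for every $\beta$ and every initial state.
\end{theorem}

Even without (B), therefore, $T^*$ is eventually the unique MAP model if it
uniquely maximises $w$, and it is eventually not a MAP model if it does not
maximise $w$. When $Z_0\in R$ all the $b_s$ vanish, and the limit is just
the prior conditioned on $\clE$.

\subsection{The posterior predictive distribution}

Prediction does not need (B). Let $P_D^*(j|x):=P_D^*(xj)/P_D^*(x)$, where
$xj$ is the sample $x$ followed by $x_{n+1}=j$.

\begin{corollary}
\label{cor:pred}
For each $j\in A$, $P_D^*(j|\Xn)-\theta^*_{Z_n}(j)\to0$ a.s.
\end{corollary}

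This is~\cite[Theorem~3.4]{K}. The model there need not be minimal, but
repeatedly merging $m$ sibling leaves with equal parameters makes it so, and
keeps all leaves live.

\subsection{History and bibliographical remarks}

Theorem~\ref{thm:red} goes back to~\cite{KT,ctw}. The multinomial inequality
in our proof of it is classical~\cite{davisson,CS}, and no novelty is
claimed for deriving it by convolution. The conclusions of
Theorem~\ref{thm:cons} are those of~\cite{K}, which credits a binary version
of~$(ii)$ to Willems, Shtarkov and Tjalkens. The exponent $(m-1)^2/2$ is due
to~\cite{PK}, and the case $\beta=1/2$ of Corollary~\ref{cor:pred}
to~\cite{jiao}. Penalised maximum likelihood estimators of context trees are
treated in~\cite{CT,GL}. The latter uses martingales to prove deviation
inequalities for empirical frequencies, by a peeling argument, and handles
underestimation separately.

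The ingredients of the proof of Theorem~\ref{thm:rate} also have precedents.
The closest is the work of Walker and Hjort~\cite{WH}, who use fractional
powers of the likelihood ratio, and split off a power of its maximum, to
study Hellinger consistency. See~\cite{zhang} for general powers,
and~\cite[Appendix~E]{kirschner} for a sequential version. Mixing
martingales against a weight that is singular at the true parameter is a
device of Robbins~\cite{robbins}, and regret bounds are combined with
martingale inequalities in~\cite{OJ}. The principle that prior mass near the
truth governs Bayesian model selection is developed in~\cite{GLV}, and its
expression through negative moments of a divergence underlies Watanabe's
theory~\cite{watanabe}.

What appears to be new is the combination of these ideas in the
supermartingale~(\ref{eq:U}), which gives almost sure polynomial rates
directly, together with condition (B) and Theorem~\ref{thm:limit}.

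\section{Proofs}
\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
We first show that, for any count vector $a$ with sum $M\geq1$ and any
probability vector $q$,
\begin{equation}
q^a\leq m\,M^{(m-1)/2}P_e(a).
\label{eq:KT}
\end{equation}
By the arithmetic-geometric mean (AM--GM) inequality, $q^a$ is largest at
$q=a/M$, so take this $q$. Let $Y,Y'$ be independent multinomial $(M,q)$
vectors. Their most likely value is $a$, because $\BBP(Y=b)$ is proportional
to $\prod_ja(j)^{b(j)}/b(j)!$, and each factor is largest at $b(j)=a(j)$.
Conditioning on $Y'$ therefore gives
\[
\binom{2M}{2a}q^{2a}=\BBP(Y+Y'=2a)\leq\BBP(Y=a)=\binom{M}{a}q^a.
\]
Since $(2k)!/k!=4^k(1/2)_k$, this says that
$q^a\leq\prod_j(1/2)_{a(j)}\big/(1/2)_M$. Hence
\[
\frac{q^a}{P_e(a)}\leq\frac{(m/2)_M}{(1/2)_M}
=m\prod_{i=1}^{M-1}\Big(1+\frac{m-1}{2i+1}\Big)
\leq m\prod_{i=1}^{M-1}\Big(\frac{i+1}{i}\Big)^{(m-1)/2}
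=m\,M^{(m-1)/2},
\]
using $1+(m-1)y\leq(1+y)^{m-1}$ and
$(1+\frac1{2i+1})^2\leq\frac{i+1}{i}$. This proves~(\ref{eq:KT}).

Multiplying~(\ref{eq:KT}) over the $k\leq|T|$ leaves with $M_s\geq1$
gives~(\ref{eq:red}). These $M_s$ sum to $n$, so their product is at most
$(n/k)^k$, which is increasing in $k$ for $k\leq n/e$. Together with
$P_D^*(x)\geq\pi_D(T)P(x|T)$, this gives the second claim.
\end{proof}

For probability vectors $p,q$, let $H(p,q):=\|\sqrt p-\sqrt q\|^2$ be the
squared Hellinger distance, where the roots are taken coordinatewise and the
norm is Euclidean. For a parameter $\theta$ of any model, put
\[
h(\theta):=\sum_{u\in R}H(\theta_u^*,\theta_u).
\]
The shape of $T$ enters the proof of Theorem~\ref{thm:rate} only through the
following fact about the prior.

\begin{lemma}
\label{lem:prior}
If $0<\gamma<d(T)$, then $\int h(\theta)^{-\gamma}\,\pi(d\theta|T)<\infty$.
\end{lemma}

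\begin{proof}
If $T$ does not refine $T^*$, then some $s\in T$ is an internal node of
$T^*$. The children of a deepest internal node of $T^*$ below $s$ are all
leaves of $T^*$. They are live, and two of them have different parameters.
So there are $u,v\in R$ below $s$ with $\theta_u^*\neq\theta_v^*$. As
$\theta_u=\theta_v$, the triangle inequality gives
$h(\theta)\geq H(\theta_u^*,\theta_v^*)/2>0$, and the integrand is bounded.

Now let $T$ refine $T^*$. The Dir$(1/2,\ldots,1/2)$ law is that of
$(G_j^2/\|G\|^2)_{j\in A}$ for a standard Gaussian vector $G$. So the
$\sqrt{\theta_s}$ are independent and uniform on the positive orthant of the
unit sphere in $\mathbb{R}^m$. For each live leaf $s$, the event
$\{h\leq r\}$ confines $\sqrt{\theta_s}$ to a fixed spherical cap of
Euclidean radius $\sqrt r$, whose probability is at most a constant times
$r^{(m-1)/2}$. Thus $\pi(h\leq r|T)\leq Cr^{d(T)}$, and the integral is at
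most $1+C\int_1^\infty y^{-d(T)/\gamma}dy<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $K=|T|(m-1)/2$, and choose $\epsilon\in(0,1/2)$ so small that
\[
\gamma:=d(T^*)+\delta+K\epsilon<d(T).
\]
Write $X$ for $\Xn$ and $d\pi$ for $\pi(d\theta|T)$, and define
\[
L_n(\theta):=\prod_{i=1}^n
\frac{\theta_{Z_{i-1}}(X_i)}{\theta^*_{Z_{i-1}}(X_i)},
\quad
H_n(\theta):=\sum_{i=1}^nH(\theta^*_{Z_{i-1}},\theta_{Z_{i-1}}),
\quad
W_n:=\int L_n\,d\pi=\frac{P(X|T)}{P(X|\theta^*,T^*)}.
\]
For any probability vectors $p,q$, the AM--GM inequality gives
\[
\sum_jp(j)^\epsilon q(j)^{1-\epsilon}
\leq\sum_j\Big[2\epsilon\sqrt{p(j)q(j)}+(1-2\epsilon)q(j)\Big]
=1-\epsilon H(p,q)\leq e^{-\epsilon H(p,q)}.
\]
With $p=\theta^*_{Z_n}$ and $q=\theta_{Z_n}$, the left side is the
conditional mean of $(q(X_{n+1})/p(X_{n+1}))^{1-\epsilon}$ given the past.
So $L_n^{1-\epsilon}e^{\epsilon H_n}$ is a supermartingale for each
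$\theta$. By Tonelli's theorem,
\begin{equation}
U_n:=\int L_n^{1-\epsilon}\,e^{\epsilon H_n}\,h^{-\gamma}\,d\pi
\label{eq:U}
\end{equation}
is a nonnegative supermartingale, with $U_0<\infty$ by
Lemma~\ref{lem:prior}. It is therefore a.s.\ bounded.

Let $c=\frac12\min_{u\in R}\mu(u)$. By~(\ref{eq:lln}), a.s.\ for all large
$n$ we have $M_u\geq cn$ for every $u\in R$, and hence
$H_n(\theta)\geq cn\,h(\theta)$ for all $\theta$ simultaneously. Since
$e^y\geq(y/\gamma)^\gamma$ for $y\geq0$, it follows that
$e^{\epsilon H_n}h^{-\gamma}\geq(\epsilon cn/\gamma)^\gamma$. Thus
\[
\int L_n^{1-\epsilon}\,d\pi
\leq\Big(\frac{\gamma}{\epsilon cn}\Big)^{\gamma}U_n=O(n^{-\gamma}),
\qquad\text{a.s.}
\]
Next, (\ref{eq:red}) says that $L_n(\theta)\leq m^{|T|}n^KW_n$ for all
$\theta$, so
\[
W_n=\int L_n^\epsilon L_n^{1-\epsilon}\,d\pi
\leq\big(m^{|T|}n^KW_n\big)^\epsilon\int L_n^{1-\epsilon}\,d\pi.
\]
Dividing by $W_n^\epsilon\in(0,\infty)$ gives
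$W_n^{1-\epsilon}=O(n^{K\epsilon-\gamma})=O(n^{-d(T^*)-\delta})$ a.s. In
particular $W_n\leq1$ eventually, so $W_n$ obeys the same bound. Finally,
applying~(\ref{eq:red}) to $(\theta^*,T^*)$,
\[
\pi(T|X)\leq\frac{P(X|T)}{\pi_D(T^*)P(X|T^*)}
\leq\frac{m^{|T^*|}\,n^{d(T^*)}}{\pi_D(T^*)}\,W_n=O(n^{-\delta}),
\qquad\text{a.s.}
\]
The last assertion follows because $\clT(D)$ is finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
A refinement $T\neq T^*$ splits some leaf $t$ of $T^*$, and has a live leaf
below each live child of $t$. So $T$ has at least $|T^*|+1$ live leaves
under (B), and at least $|T^*|+m-1$ if $R=A^D$. Summing the bound of
Theorem~\ref{thm:rate} over $T\neq T^*$ gives~$(i)$, and $(ii)$ holds as
soon as $\pi(T^*|\Xn)>1/2$. Given $T^*$, each $\theta_s(j)$ has a Beta
posterior with mean $(a_s(j)+1/2)/(M_s+m/2)\to\theta_s^*(j)$ and variance at
most $1/M_s\to0$. Chebyshev's inequality and $(i)$ now give~$(iii)$.
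\end{proof}

This completes the proof of consistency. It remains to prove the two
supplementary results.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $T\in\clE$ and $t\in T^*$. Exactly one leaf $s$ of $T$ below $t$ is
live. For all large $n$ we have $a_t=a_s+b$, where $b$ is the sum of the
final count vectors of the other leaves of $T$ below $t$. By~(\ref{eq:Pe})
and~(\ref{eq:lln}),
\[
\frac{P_e(a_s+b)}{P_e(a_s)}
=\frac{\prod_j(a_s(j)+1/2)_{b(j)}}{(M_s+m/2)_{\sum_jb(j)}}
\to(\theta_t^*)^b,\qquad\text{a.s.}
\]
Multiplying over $t\in T^*$ shows that
$\pi(T|\Xn)/\pi(T^*|\Xn)\to w(T)/w(T^*)$. Since $\pi(\clE|\Xn)\to1$, the
stated limit follows. If (B) fails at a leaf $t$, then $t$ has exactly one
live child, and splitting $t$ produces a second member of $\clE$. The limit
of $\pi(T^*|\Xn)$ is then a.s.\ less than one, which rules out both $(i)$
and~$(iii)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pred}]
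For a state $u$, let $T(u)$ be the leaf of $T$ that $u$ is below.
By~(\ref{eq:Pe}),
\[
P_D^*(j|\Xn)=\sum_T\pi(T|\Xn)\,
\frac{a_{T(u)}(j)+1/2}{M_{T(u)}+m/2},\qquad\text{where }u=Z_n.
\]
The fractions lie in $[0,1]$, and the total weight of the models outside
$\clE$ tends to zero a.s. For each of the finitely many pairs $T\in\clE$,
$u\in R$, the fraction tends a.s.\ to $\theta_u^*(j)$. Since $Z_n\in R$ for
all large $n$, the result follows.
\end{proof}

\end{document}
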